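\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{alemma}{Lemma}[section]

\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Pl\"{u}nnecke--Ruzsa inequalities and concavity of R\'{e}nyi entropy on abelian groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study how R\'{e}nyi entropy of order $\alpha\in[0,\infty)$ grows when independent random variables are added in a discrete abelian group. For finitely supported variables, we prove that Petridis' lemma and the Pl\"{u}nnecke--Ruzsa inequality extend from sumsets ($\alpha=0$) to all orders $0\le\alpha\le2$, and to no larger order. We also prove that the entropy, when finite, is concave in the number of steps for all random walks and all initial laws exactly when $1\le\alpha\le2$. For $\alpha>2$ we find the best constant in the corresponding linear growth bound. Finally, we find the positive orders for which the entropy of an arbitrary variable plus independent noise, when finite, is concave in the intensity of the noise: they are $1\le\alpha\le2$ for general compound Poisson noise and $0<\alpha\le2$ for Poisson noise on the integers. The main tool is a superadditive operator built from power means.

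\textbf{Keywords:} R\'{e}nyi entropy, Pl\"{u}nnecke--Ruzsa inequality, Kaimanovich--Vershik inequality, random walk, compound Poisson distribution.
\end{abstract}

\section{Introduction}

Braiman, Malyarenko, Mishura and Rudyk \cite{bmmr} proved that Shannon entropy of the Poisson distribution is increasing and concave in the intensity, and that R\'{e}nyi entropy $H_\alpha$ is increasing. Other entropies are treated in \cite{fmmr}. Raising the intensity amounts to adding an independent summand, so these are statements about the entropy of sums. In particular, the concavity of Shannon entropy $H_1$ is an instance of the Kaimanovich--Vershik inequality \cite{kv,madiman}: for independent $X,Y,Z$ in an abelian group,
\begin{equation}\label{KV}
H_1(X+Y+Z)+H_1(X)\le H_1(X+Y)+H_1(X+Z).
\end{equation}
This inequality is a basic tool in the study of random walks \cite{kv}, of self-similar measures \cite{hochman} and of sets with small doubling \cite{ggmt}. It is natural to ask what remains of it for other orders. The usual proof is of no help, because it rests on submodularity of joint entropy, which fails for $\alpha\ne1$, see \cite{lmw}.

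Historically, the first result of this kind concerns the order $0$, for which entropy is the logarithm of the size of the support. The theorem of Pl\"{u}nnecke \cite{plu} and Ruzsa \cite{ruzsa89} states that for finite sets $A,B$ in an abelian group
\begin{equation}\label{PRsets}
|A+B|\le K|A|\quad\text{implies}\quad |kB-lB|\le K^{k+l}|A|.
\end{equation}
Petridis \cite{petridis} deduced it from the existence of a non-empty $A'\subset A$ with $|A'+B+C|\le K|A'+C|$ for all finite $C$. A parallel theory for Shannon entropy was developed in \cite{ruzsa09,tao,mmt}, and entropic proofs of the sumset inequalities are given in \cite{nnz}. The order $2$ can be handled by the Fourier transform. For the remaining orders, the closest results known to us concern special summands. Concavity of $H_\alpha$ along the heat flow was proved by Wu, Yu and Guo \cite{wyg} on the line for $0<\alpha\le3$, and by Wu and Yu \cite{wy} in every dimension for $1\le\alpha\le2$. Wang \cite{wang} proved that for $0<\alpha<1$ the entropy of a Bernoulli sum is concave in its parameters, which covers the Poisson distribution in the limit.

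The aim of this paper is to treat arbitrary summands and all finite orders. Put $\Delta_\alpha(X,Y)=H_\alpha(X+Y)-H_\alpha(X)$, and let $Y_1,Y_2,\ldots$ be independent copies of $Y$, independent of $X$. Our first main result is that for finitely supported variables
\begin{equation}\label{introPR}
H_\alpha(\pm Y_1\pm\dots\pm Y_n)\le H_0(X)+n\Delta_\alpha(X,Y),\qquad 0\le\alpha\le2.
\end{equation}
For $1\le\alpha\le2$ the term $H_0(X)$ can be lowered to $H_\alpha(X)$, and for $0\le\alpha\le1$ the summands may have different laws. Thus \eqref{PRsets} and its Shannon counterpart belong to one family of inequalities. Petridis' lemma extends to the whole range $0\le\alpha\le2$ as well. Our second main result, which needs no assumption on supports, is
\begin{equation}\label{introKV}
H_\alpha(X+Y_1+Y_2)+H_\alpha(X)\le2H_\alpha(X+Y_1),\qquad 1\le\alpha\le2.
\end{equation}
None of these intervals of orders can be enlarged. As far as we know, \eqref{introPR} and \eqref{introKV} are new for every non-integer order in their ranges.

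Section 2 contains the proofs of Petridis' lemma and of the Pl\"{u}nnecke--Ruzsa inequalities. In Section 3 we prove \eqref{introKV} and an optimal substitute for $\alpha>2$. Section 4 deals with concavity in the intensity. Section 5 gives consequences for representation functions, L\'{e}vy processes and $L^q$ dimensions. The examples showing sharpness are in Section 6, and the facts about power means are in the Appendix.

\section{Pl\"{u}nnecke--Ruzsa bounds for R\'{e}nyi entropy of sums}

Let $G$ be a countable abelian group. Random variables that appear in the same sum are always independent, and $S_n=Y_1+\dots+Y_n$, $S_0=0$, where the $Y_i$ are copies of a variable $Y$ with law $\mu$. We fix $\alpha\in[0,\infty)$ and write
\[
\theta=\alpha-1,\qquad \psi(f)=\sum_{x:\,f(x)>0}f(x)^\alpha .
\]
If $X$ has probability mass function $f$, we put $\psi(X)=\psi(f)$. R\'{e}nyi entropy is $H_\alpha(X)=-\theta^{-1}\log\psi(f)$ for $\alpha\ne1$, and $H_1(X)=-\sum f\log f$.

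We use the following standard facts. The entropy is additive over independent coordinates, and
\[
-\log\max f\le H_\alpha(X)\le H_0(X),\qquad H_\alpha(X)\le H_\alpha(X+Y)\le H_\alpha(X)+H_\alpha(Y).
\]
It is continuous in $\alpha\in[0,\infty)$ when the support is finite, and $H_\alpha(X)\uparrow H_1(X)$ as $\alpha\downarrow1$ for any support.

For a non-negative random variable $\eta$ let $M_\tau(\eta)=(\E\eta^\tau)^{1/\tau}$ be its power mean, with $M_0(\eta)=\exp\E\log\eta$ (see Lemma \ref{means}). Our main tool is the nonlinear operator
\[
Tf(x)=M_\theta\bigl((f*\mu)(x+Y)\bigr),\qquad x\in G.
\]
Since $f*\mu$ is the law of $X+Y$, the definition of entropy and Lemma \ref{means}(ii) give
\begin{equation}\label{HM}
e^{-H_\alpha(X)}=M_\theta\bigl(f(X)\bigr),\qquad e^{-H_\alpha(X+Y)}=M_\theta\bigl(Tf(X)\bigr).
\end{equation}
The restriction $\alpha\le2$ enters through the next lemma.

\begin{lemma}\label{super}
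Let $0\le\alpha\le2$, and let $f,\mu,\nu$ be laws on $G$, finitely supported if $\alpha\le1$. Then $T(f*\nu)\ge(Tf)*\nu$ pointwise.
\end{lemma}

\begin{proof}
As $\theta\le1$, Lemma \ref{means}(i) gives
\[
T(f*\nu)(x)=M_\theta\Bigl(\sum_z\nu(z)(f*\mu)(x-z+Y)\Bigr)\ge\sum_z\nu(z)\,Tf(x-z).\qedhere
\]
\end{proof}

So a pointwise bound $Tg\ge\kappa g$ survives convolution with any law. To obtain such a bound we borrow Petridis' idea \cite{petridis} of minimizing the growth, but we minimize over laws instead of subsets.

\begin{lemma}\label{eigen}
Let $0\le\alpha\le2$, let $X,Y$ be finitely supported, and put $\kappa=e^{-\Delta_\alpha(X,Y)}$. Then there is a law $g$ with $\supp g\subset\supp X$ such that $Tg\ge\kappa g$ on $G$.
\end{lemma}

\begin{proof}
First let $\alpha\notin\{0,1\}$. Among the variables $X'$ with values in $\supp X$, choose one that minimizes $\Delta_\alpha(X',Y)$. It exists by compactness. Denote its law by $g$ and its support by $A'$. The ratio $\psi(h*\mu)/\psi(h)$ is a smooth function of $h\in(0,\infty)^{A'}$, it is homogeneous of degree $0$, and it has an extremum at $g$. The partial derivatives of its numerator and denominator in $h(x)$ are $\alpha(Th(x))^\theta$ and $\alpha h(x)^\theta$. Therefore
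\[
(Tg(x))^\theta=\frac{\psi(g*\mu)}{\psi(g)}\,g(x)^\theta,\qquad x\in A'.
\]
This means that $Tg=e^{-\Delta_\alpha(X',Y)}g\ge\kappa g$ on $A'$. Outside $A'$ the inequality is trivial.

For $\alpha\in\{0,1\}$ take $\alpha_j\in(0,1)$ tending to $\alpha$ such that the corresponding laws $g_j$ converge to a law $g$. If $g(x)>0$, then $(g*\mu)(x+y)>0$ for all $y\in\supp\mu$. The power mean of finitely many positive numbers is jointly continuous in these numbers and in the exponent, so the inequality at $x$ passes to the limit.
\end{proof}

\begin{theorem}\label{thPet}
Let $0\le\alpha\le2$ and let $X,Y$ be finitely supported. There is a random variable $X'$ with $\supp X'\subset\supp X$ such that for every finitely supported $Z$
\[
H_\alpha(X'+Z+Y)-H_\alpha(X'+Z)\le H_\alpha(X+Y)-H_\alpha(X).
\]
\end{theorem}

\begin{proof}
Let $X'$ have the law $g$ from Lemma \ref{eigen}, and let $\nu$ be the law of $Z$. By Lemma \ref{super}, $T(g*\nu)\ge\kappa\,g*\nu$. Now apply \eqref{HM} to $X'+Z$.
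\end{proof}

For $\alpha=0$ this is Petridis' lemma. To handle differences we need a replacement for Ruzsa's triangle inequality, and here the pointwise form of Lemma \ref{eigen} is useful again.

\begin{lemma}\label{triangle}
Let $\alpha\in(0,1)\cup(1,2]$, let $X'$ have a law $g$ supported in a finite set $A$, and let $U,V$ be finitely supported. Denote by $u,w$ the laws of $X'+U$ and $X'+V$. Suppose that $a,b>0$ and
\[
M_\theta\bigl(u(x+U)\bigr)\ge a\,g(x),\qquad M_\theta\bigl(w(x+V)\bigr)\ge b\,g(x),\qquad x\in G.
\]
Then $H_\alpha(U-V)\le\log|A|-\log(ab)$.
\end{lemma}

\begin{proof}
Put $D=U-V$ and let $h$ be its law.

Let $1<\alpha\le2$. Define $q(d)=\sum_su(s)w(s-d)$, so that $q(D)=\sum_xu(x+U)w(x+V)$. By Lemma \ref{means} and the Cauchy--Schwarz inequality,
\[
M_\theta(q(D))\ge ab\sum_xg(x)^2\ge\frac{ab}{|A|}.
\]
The function $q$ is the law of $D+X'-X''$, where $X''$ is a copy of $X'$. Hence $\psi(q)\le\psi(h)$, and H\"{o}lder's inequality gives
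\[
\E q(D)^\theta=\sum hq^\theta\le\psi(h)^{1/\alpha}\psi(q)^{\theta/\alpha}\le\psi(h).
\]
Thus $e^{-H_\alpha(D)}\ge M_\theta(q(D))\ge ab/|A|$.

Let $0<\alpha<1$. Now define $q(d)=\sum_su(s)^\alpha w(s-d)^\alpha$ and put $\tau=\theta/\alpha<0$. Note that $q>0$ on $\supp h$ and that $M_\tau(\eta^\alpha)=M_\theta(\eta)^\alpha$. As before,
\[
M_\tau(q(D))\ge(ab)^\alpha\sum_xg(x)^{2\alpha}\ge(ab)^\alpha\frac{\psi(g)^2}{|A|}.
\]
Since $\theta<0$, the hypothesis gives $\psi(u)=\E u(X'+U)^\theta\le a^\theta\psi(g)$ and $\psi(w)\le b^\theta\psi(g)$. Therefore $\sum q=\psi(u)\psi(w)\le(ab)^\theta\psi(g)^2$. By H\"{o}lder's inequality,
\[
\psi(h)=\sum_{\supp h}(hq^\tau)^\alpha q^{1-\alpha}\le\bigl(\E q(D)^\tau\bigr)^\alpha\Bigl(\sum q\Bigr)^{1-\alpha}
=\left(\frac{\sum q}{M_\tau(q(D))}\right)^{1-\alpha}.
\]
The last fraction is at most $|A|/(ab)$, which proves the lemma.
\end{proof}

\begin{theorem}\label{thPR}
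Let $n\ge1$, let $X,Y_1,\ldots,Y_n$ be independent and finitely supported, and put $D=\varepsilon_1Y_1+\dots+\varepsilon_nY_n$ with fixed signs $\varepsilon_i=\pm1$.
\begin{enumerate}[label=(\alph*)]
\item If $0\le\alpha\le2$ and the $Y_i$ are copies of $Y$, then
\[
H_\alpha(D)\le H_0(X)+n\Delta_\alpha(X,Y).
\]
\item If $1\le\alpha\le2$ and the $Y_i$ are copies of $Y$, then
\[
H_\alpha(D)\le H_\alpha(X)+n\Delta_\alpha(X,Y).
\]
\item If $0\le\alpha\le1$, then, whatever the laws of the $Y_i$,
\[
H_\alpha(D)\le H_0(X)+\sum_{i=1}^n\Delta_\alpha(X,Y_i).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By continuity we may assume that $\alpha\notin\{0,1\}$. Put $A=\supp X$. For a variable $W$, let $W^{(N)}$ be the vector of $N$ independent copies of $W$, with values in $G^N$.

(a) Take $g$ and $\kappa$ from Lemma \ref{eigen} and put $g_k=g*\mu^{*k}$. By Lemma \ref{super},
\[
M_\theta\bigl(g_{k+1}(x+Y)\bigr)=Tg_k(x)\ge\kappa g_k(x),\qquad x\in G.
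\]
By Lemma \ref{means}(ii) it follows that $M_\theta(g_{k+1}(x+S_{k+1}))\ge\kappa M_\theta(g_k(x+S_k))$. Hence $M_\theta(g_k(x+S_k))\ge\kappa^kg(x)$ for all $k\ge0$. Write $D=U-V$, where $U$ is the sum of the $k$ variables with $\varepsilon_i=1$ and $V$ is the sum of the others. Lemma \ref{triangle} with $a=\kappa^k$ and $b=\kappa^{n-k}$ gives the claim.

(b) We reduce to a uniform variable, for which $H_0=H_\alpha$. Put $\beta=\theta/\alpha>0$, so that the $\ell^\alpha$ norm of a law equals $e^{-\beta H_\alpha}$. The law of $X^{(N)}$ takes at most $L=(N+1)^{|A|}$ non-zero values, so it is a mixture of at most $L$ uniform laws. Convolve this mixture with the law of $Y^{(N)}$ and use the triangle inequality in $\ell^\alpha$. We find a uniform component $W$, with weight $e^{-\beta t}$, $t\ge0$, such that
\[
H_\alpha(W+Y^{(N)})+t\le NH_\alpha(X+Y)+\beta^{-1}\log L.
\]
The law of $W$ multiplied by its weight does not exceed the law of $X^{(N)}$, so $H_\alpha(W)+t\ge NH_\alpha(X)$. Subtracting, we get $\Delta_\alpha(W,Y^{(N)})\le N\Delta_\alpha(X,Y)+\beta^{-1}\log L$. Part (a), applied to $W$ and $Y^{(N)}$, now gives
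\begin{align*}
NH_\alpha(D)&\le H_\alpha(W+Y^{(N)})+(n-1)\Delta_\alpha(W,Y^{(N)})\\
&\le N\bigl(H_\alpha(X)+n\Delta_\alpha(X,Y)\bigr)+n\beta^{-1}\log L.
\end{align*}
Divide by $N$ and let $N\to\infty$.

(c) We use Ruzsa's device of auxiliary groups and tensor powers \cite{ruzsa89}. Put $K_i=e^{\Delta_\alpha(X,Y_i)}$, $K=\max_iK_i$ and $m_i=\lceil K/K_i\rceil$, so that $K\le m_iK_i\le2K$. In the group $G\times\Z_{m_1}\times\dots\times\Z_{m_n}$, let $U_i$ be uniform on the factor $\Z_{m_i}$. Let the law of $\widetilde Y$ be the average of the laws of $Y_1+U_1,\ldots,Y_n+U_n$. Since $t\mapsto t^\alpha$ is subadditive,
\[
\psi(X+\widetilde Y)\le n^{-\alpha}\psi(X)\sum_{i=1}^n(m_iK_i)^{1-\alpha}\le(2nK)^{1-\alpha}\psi(X).
\]
Thus $\Delta_\alpha(X,\widetilde Y)\le\log(2nK)$. Let $\widetilde D=\sum\varepsilon_i\widetilde Y_i$, where the $\widetilde Y_i$ are copies of $\widetilde Y$. The law of $\widetilde D$ is at least $n^{-n}$ times the law of $D+\sum\varepsilon_iU_i$. Together with part (a), this gives
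\[
H_\alpha(D)+\sum_{i=1}^n\log m_i-\frac{\alpha n\log n}{1-\alpha}\le H_\alpha(\widetilde D)\le H_0(X)+n\log(2nK).
\]
As $m_i\ge K/K_i$, we obtain (c) up to an additive constant that depends only on $n$ and $\alpha$. To remove it, apply this bound to $X^{(N)},Y_1^{(N)},\ldots,Y_n^{(N)}$, divide by $N$ and let $N\to\infty$.
\end{proof}

\section{Analytical properties of R\'{e}nyi entropy as a function of the number of steps}

In Theorem \ref{thPet} the initial law had to be changed. We now show that for $\alpha\ge1$ and identically distributed steps the growth can be controlled from the original law. The supports are arbitrary in this section. Note that $H_\alpha$ is always finite for $\alpha>1$.

\begin{theorem}\label{thKV}
Let $1\le\alpha\le2$. For all $X$ and $Y$ and all $n\ge0$,
\[
H_\alpha(X+S_{n+2})+H_\alpha(X+S_n)\le2H_\alpha(X+S_{n+1}).
\]
Moreover, for all non-negative $f,\mu\in\ell^1(G)$,
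\begin{equation}\label{norm}
\|f*\mu\|_\alpha^2\le\|f\|_\alpha\,\|f*\mu*\mu\|_\alpha.
\end{equation}
\end{theorem}

\begin{proof}
For $\alpha>1$ the first statement is \eqref{norm} for the law of $X+S_n$. For $\alpha=1$ it follows by letting $\alpha\downarrow1$, and \eqref{norm} is an identity. So we prove \eqref{norm} for $0<\theta\le1$. By homogeneity, $f$ and $\mu$ may be taken to be laws.

Put $u=f*\mu$ and $\varphi=f^{1-\theta}(Tf)^\theta$, with $\varphi=Tf$ if $\theta=1$. By \eqref{HM},
\[
\psi(u)=\sum f\,(Tf)^\theta,\qquad \psi(u*\mu)=\sum u\,(Tu)^\theta .
\]
Writing $f=f^{\alpha/2}f^{(1-\theta)/2}$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{CS}
\psi(u)^2\le\psi(f)\sum\varphi\,(Tf)^\theta=\psi(f)\sum(\varphi*\mu)\,u^\theta,
\end{equation}
where the equality holds because $(Tf(x))^\theta=\sum_y\mu(y)u(x+y)^\theta$. H\"{o}lder's inequality and Lemma \ref{super} with $\nu=\mu$ give
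\[
\varphi*\mu\le(f*\mu)^{1-\theta}\bigl((Tf)*\mu\bigr)^\theta\le u^{1-\theta}(Tu)^\theta .
\]
Substituting this into \eqref{CS}, we obtain $\psi(u)^2\le\psi(f)\sum u\,(Tu)^\theta=\psi(f)\psi(u*\mu)$, which is \eqref{norm}.
\end{proof}

Above the order $2$ concavity is lost, but the first increment still controls the growth.

\begin{theorem}\label{thConst}
Let $1<\alpha<\infty$ and $n\ge1$. For all $X$ and $Y$,
\[
H_\alpha(X+S_n)-H_\alpha(X)\le\bigl(1+(n-1)\max\{1,\alpha-1\}\bigr)\,\Delta_\alpha(X,Y).
\]
For each $\alpha$ and $n$, no smaller constant works in all abelian groups.
\end{theorem}

\begin{proof}
For $\alpha\le2$ the bound follows from Theorem \ref{thKV}. Let $\alpha>2$, so that $\theta>1$. Let $f$ be the law of $X$, and put $\Delta=\Delta_\alpha(X,Y)$, $u=f*\mu$, $g=u^{\alpha/2}\in\ell^1(G)$ and $\check\mu(y)=\mu(-y)$. By Jensen's inequality $g\le f^{\alpha/2}*\mu$. Hence
\[
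\psi(u)=\|g\|_2^2\le\langle f^{\alpha/2},g*\check\mu\rangle\le\psi(f)^{1/2}\|g*\check\mu\|_2.
\]
Since $G$ is abelian, $\|g*\check\mu\|_2^2=\langle g,g*\mu*\check\mu\rangle=\|g*\mu\|_2^2$. So
\[
\|g*\mu\|_2^2\ge\psi(u)^2/\psi(f)=e^{-\theta\Delta}\|g\|_2^2.
\]
The sequence $\|g*\mu^{*k}\|_2$ is log-convex by \eqref{norm}. Therefore, with $\nu=\mu^{*(n-1)}$,
\begin{equation}\label{lower}
\|g*\nu\|_2^2\ge e^{-(n-1)\theta\Delta}\psi(u).
\end{equation}

On the other hand, $g=u^s(u^\alpha)^{1-s}$ with $s=\alpha/(2\theta)\in(0,1)$. H\"{o}lder's inequality gives $(g*\nu)^2\le(u*\nu)^{\alpha/\theta}(u^\alpha*\nu)^{1-1/\theta}$. Summing over $G$ and using H\"{o}lder's inequality once more, we get
\[
\|g*\nu\|_2^2\le\psi(u*\nu)^{1/\theta}\psi(u)^{1-1/\theta}=e^{H_\alpha(X+S_1)-H_\alpha(X+S_n)}\,\psi(u).
\]
Comparison with \eqref{lower} yields $H_\alpha(X+S_n)-H_\alpha(X+S_1)\le(n-1)\theta\Delta$, as required. Optimality is shown in Example \ref{exBasis}.
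\end{proof}

\section{Analytical properties of R\'{e}nyi entropy as a function of the intensity $\lambda$}

Let $\xi_\lambda$ be a Poisson variable with mean $\lambda\ge0$, independent of $X,Y_1,Y_2,\ldots$. Then $Z_\lambda=S_{\xi_\lambda}$ has the compound Poisson distribution with intensity $\lambda$ and jump law $\mu$. The orders $1\le\alpha\le2$ will follow from Theorem \ref{thKV}. For unit jumps on $\Z$ the orders below $1$ can be treated as well, by adding a telescoping term to the second derivative. Corrections of this kind were proposed in \cite{hj} and used in \cite{wang} for Bernoulli sums, which are log-concave. Here no assumption on the shape of the law of $X$ is needed.

\begin{lemma}\label{small}
Let $0<\alpha<1$ and let $X$ be integer-valued with $\psi(X)<\infty$. Then $\Psi(\lambda)=\psi(X+\xi_\lambda)$ is finite and concave on $[0,+\infty)$.
\end{lemma}

\begin{proof}
We have $\Psi(\lambda)\le\psi(X)\psi(\xi_\lambda)<\infty$. By truncating the law of $X$ and using homogeneity and monotone convergence, we may assume that its support is finite. After a shift, its least point is $0$.

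For $\lambda>0$ put $f_k=P\{X+\xi_\lambda=k\}$ and $r_k=f_{k-1}/f_k$, $k\ge0$. Thus $r_0=0$, and we set $r_{-1}=0$. We have $r_k\le k/\lambda$, and $f_k$ decays faster than exponentially, locally uniformly in $\lambda$. So $\Psi$ is continuous on $[0,+\infty)$, it can be differentiated termwise for $\lambda>0$, and the series below converge absolutely. From $f_k'=f_{k-1}-f_k$ we get $f_k'=f_k(r_k-1)$ and $f_k''=f_k(r_kr_{k-1}-2r_k+1)$, whence
\begin{equation}\label{second}
\frac{\Psi''(\lambda)}{\alpha}=\sum_{k\ge0}f_k^\alpha\bigl(\alpha(r_k-1)^2+r_k(r_{k-1}-r_k)\bigr).
\end{equation}
The function $\phi(r)=(r^{2-\alpha}-1)/(2-\alpha)$ is convex and $\phi'(r)=r^{1-\alpha}$. Therefore
\[
r_k(r_{k-1}-r_k)\le r_k^\alpha\bigl(\phi(r_{k-1})-\phi(r_k)\bigr).
\]
Since $f_kr_k=f_{k-1}$, a shift of the index gives $\sum f_k^\alpha r_k^\alpha\phi(r_{k-1})=\sum f_k^\alpha\phi(r_k)$. Hence \eqref{second} implies
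\[
\frac{\Psi''(\lambda)}{\alpha}\le\sum_{k\ge0}f_k^\alpha\bigl(\alpha(r_k-1)^2-(r_k^\alpha-1)\phi(r_k)\bigr).
\]
Every term is non-positive by the elementary Stroock--Varopoulos inequality
\[
(r^\alpha-1)\phi(r)=\alpha\int_1^rt^{\alpha-1}dt\int_1^rt^{1-\alpha}dt\ge\alpha(r-1)^2,\qquad r\ge0,
\]
which is a case of the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thPoi}
\begin{enumerate}[label=(\alph*)]
\item Let $1\le\alpha\le2$. For every countable abelian group, every jump law and every $X$, the function $\lambda\mapsto H_\alpha(X+Z_\lambda)$, assumed finite if $\alpha=1$, is concave on $[0,+\infty)$.
\item Let $0<\alpha\le2$. For every integer-valued $X$ with $H_\alpha(X)<\infty$, the function $\lambda\mapsto H_\alpha(X+\xi_\lambda)$ is concave on $[0,+\infty)$.
\end{enumerate}
Each statement is false for every other $\alpha\in(0,\infty)$.
\end{theorem}

\begin{proof}
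Apply Theorem \ref{thKV} with initial variable $X+Z_\lambda$ and with steps distributed as $Z_\delta$, $\delta>0$. It shows that the function in (a) is midpoint concave. It is also non-decreasing, so it is concave. Statement (b) follows from (a) for $\alpha\ge1$. For $\alpha<1$ it follows from Lemma \ref{small}, because the logarithm of a positive concave function is concave. The other orders are excluded in Examples \ref{exSmall} and \ref{exBern}.
\end{proof}

\section{By-product inequalities}

For uniform variables Theorem \ref{thPR} takes a purely combinatorial form. Given finite non-empty $A,B\subset G$, let $r_{A+B}(x)$ be the number of pairs $(a,b)\in A\times B$ with $a+b=x$. Let $r_{kB-lB}(x)$ be the number of ordered representations of $x$ as a sum of $k$ elements of $B$ minus a sum of $l$ elements of $B$. The sums below run over the supports of these functions.

\begin{corollary}
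Let $k+l\ge1$ and define $K$ by $\sum_xr_{A+B}(x)^\alpha=K|A|$. Then
\[
\sum_xr_{kB-lB}(x)^\alpha\le K^{k+l}|A|^{1-\alpha}\qquad\text{for }0\le\alpha\le1,
\]
and the reverse inequality holds for $1\le\alpha\le2$.
\end{corollary}

\begin{proof}
Take $X,Y$ uniform on $A,B$ in Theorem \ref{thPR}(a). Then $\psi(X+Y)/\psi(X)=K|B|^{-\alpha}$ and $\psi(D)=|B|^{-(k+l)\alpha}\sum r_{kB-lB}^\alpha$. Multiply the inequality by $1-\alpha$ and exponentiate. For $\alpha=1$ both sides equal $|B|^{k+l}$.
\end{proof}

The case $\alpha=0$ is \eqref{PRsets}. The next two statements concern $\R^d$. The first extends the Euclidean concavity theorem of \cite{wy} from Brownian motion to all L\'{e}vy processes.

\begin{corollary}
Let $1<\alpha\le2$, let $X$ have a density in $L^\alpha(\R^d)$, and let $(L_t)$ be a L\'{e}vy process independent of $X$. If $f_t$ is the density of $X+L_t$, then $\frac1{1-\alpha}\log\int f_t^\alpha$ is concave in $t\ge0$.
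\end{corollary}

\begin{proof}
For a density $f$ and Borel probability measures $\mu,\nu$, Lemma \ref{super} is the reverse Minkowski integral inequality with exponent $\theta\in(0,1]$. The proof of \eqref{norm} then applies with sums over $G$ replaced by Lebesgue integrals. We conclude as in Theorem \ref{thPoi}(a).
\end{proof}

For a bounded random vector $W$ in $\R^d$ and $q>1$, the lower $L^q$ dimension of its law is $\dim_qW=\liminf_{j\to\infty}H_q(\lfloor2^jW\rfloor)/(j\log2)$, where integer parts are taken coordinatewise.

\begin{corollary}
Let $1<q\le2$ and let $X,Y$ be bounded random vectors in $\R^d$. Then the sequence $\dim_q(X+S_n)$, $n\ge0$, is concave.
\end{corollary}

\begin{proof}
The variables $\lfloor2^j(X+S_n)\rfloor$ and $\lfloor2^jX\rfloor+\sum_{i\le n}\lfloor2^jY_i\rfloor$ differ by a vector in $\{0,\ldots,n\}^d$. So the law of each is bounded by a sum of $(n+1)^d$ translates of the law of the other, and the difference of their entropies is bounded uniformly in $j$. The entropy of the second variable is concave in $n$ by Theorem \ref{thKV}. It remains to use superadditivity of the lower limit.
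\end{proof}

\section{Examples showing the sharpness of the results}

Below $m\to\infty$, and the terms $O(1)$ may depend on $\alpha$ and $n$.

\begin{example}[Optimal constants, and failure for $\alpha>2$]\label{exBasis}
Let $Y$ be uniform on the standard basis of $\Z^m$. Every atom of $S_n$ has mass at most $n!\,m^{-n}$, so
\begin{equation}\label{Sn}
H_\alpha(S_n)\ge n\log m-\log n!.
\end{equation}
With $X=0$ this shows that the constant $n$ in Theorem \ref{thConst} is optimal for $\alpha\le2$.

Let $\alpha>2$ and let $X$ have the law of $-Y$. Then $H_\alpha(X)=H_0(X)=\log m$. Since $P\{X+Y=0\}=1/m$, we have $\Delta_\alpha(X,Y)\le\theta^{-1}\log m$. The variable $X+S_n$ has at most $m^{n-1}$ atoms with non-negative coordinates, each of mass at most $n!\,m^{-n}$. It has at most $m^{n+1}$ other atoms. Each of them determines $X$, and so has mass at most $n!\,m^{-n-1}$. Hence $\psi(X+S_n)\le2(n!)^\alpha m^{-n\theta-1}$, and
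\[
H_\alpha(X+S_n)-H_\alpha(X)\ge\bigl(1+(n-1)\theta\bigr)\theta^{-1}\log m-O(1).
\]
Thus the constant in Theorem \ref{thConst} is optimal, and the case $n=2$ shows that \eqref{introKV} fails. Either Theorem \ref{thPR}(a), or Theorem \ref{thPet} applied to $Z=S_0,\ldots,S_{n-1}$, would give $H_\alpha(S_n)\le(1+n/\theta)\log m$. This contradicts \eqref{Sn} when $n>\theta/(\theta-1)$ and $m$ is large. So Theorem \ref{thPet} and parts (a) and (b) of Theorem \ref{thPR} fail for every $\alpha>2$.
\end{example}

\begin{example}[Failure for $\alpha<1$]\label{exSmall}
Let $0<\alpha<1$ and let $F$ be a finite abelian group. In $F\times\Z_2$, let $X=(0,0)$ with probability $1-\varepsilon$, and otherwise let $X$ be uniform on $F\times\{1\}$. For every $W$ with values in $F\times\{0\}$,
\[
\psi(X+W)=(1-\varepsilon)^\alpha\bigl(\psi(W)+b\bigr),\qquad b=\Bigl(\frac{\varepsilon}{1-\varepsilon}\Bigr)^\alpha|F|^{1-\alpha}.
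\]
Any $b>0$ can be obtained by a choice of $\varepsilon$.

Take $F=\Z_3^m$, $Y$ uniform on its basis, and $b=m^{1-\alpha}$. Then $H_\alpha(X)\le\log m+O(1)$ and $\Delta_\alpha(X,Y)=O(1)$, while
\[
H_\alpha(X+S_2)\ge H_\alpha(S_2)\ge2\log m-\log2.
\]
So Theorem \ref{thPR}(b) and \eqref{introKV} fail, and the bound of Theorem \ref{thConst} with $n=2$ holds with no finite constant.

Next take $F=\Z_2^m$, with jumps uniform on its basis. The coordinates of $Z_{mt}$ are independent Bernoulli variables with parameter $(1-e^{-2t})/2$. Hence $\psi(Z_{mt})=\rho(t)^m$, where $\rho$ is strictly increasing and does not depend on $m$. Choose $m$ with $\rho(3)^m>2\rho(2)^m$. Then for large $b$
\[
\bigl(\rho(1)^m+b\bigr)\bigl(\rho(3)^m+b\bigr)>\bigl(\rho(2)^m+b\bigr)^2,
\]
so Theorem \ref{thPoi}(a) fails.

For $\alpha=0$ the failure of \eqref{introKV} is well known. In $\Z_m^2\times\Z$, let $A=(\Z_m^2\times\{0\})\cup(\{0\}\times\{1,\ldots,m\})$, and let $B$ be the union of the two axes of $\Z_m^2\times\{0\}$. Then $|A|\ge m^2$, $|A+B|\le3m^2$ and $|A+2B|\ge m^3$.
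\end{example}

\begin{example}[Different summands for $\alpha>1$]
Let $Y_1,Y_2$ be uniform on the two axes of $\Z_m^2$, and let $X$ be uniform on their union. The variable $X+Y_i$ gives mass $1/(2m-1)$ to each point of the $i$th axis, so $\psi(X+Y_i)\ge\psi(X)/2$. For $\alpha>1$ this gives $\Delta_\alpha(X,Y_i)=O(1)$. As $H_0(X)\le\log(2m)$ and $H_\alpha(Y_1+Y_2)=2\log m$, Theorem \ref{thPR}(c) fails. For the same reason the two steps in \eqref{introKV} cannot be given different laws, as they can in \eqref{KV}.
\end{example}

\begin{example}[Poisson noise for $\alpha>2$]\label{exBern}
Let $X$ take the values $0$ and $1$ with probabilities proportional to $\varepsilon$ and $1$, where $0<\theta\varepsilon^\alpha<1$. As $\lambda\downarrow0$,
\[
(1+\varepsilon)^\alpha e^{\alpha\lambda}\psi(X+\xi_\lambda)=\varepsilon^\alpha+(1+\varepsilon\lambda)^\alpha+O(\lambda^\alpha).
\]
Since $\alpha>2$, it follows that $H_\alpha(X+\xi_\lambda)=c_0+c_1\lambda+c_2\lambda^2+o(\lambda^2)$ with
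\[
c_2=\frac{\alpha\varepsilon^2(1-\theta\varepsilon^\alpha)}{2\theta(1+\varepsilon^\alpha)^2}>0.
\]
Concavity is violated at the points $\lambda,2\lambda,3\lambda$ for small $\lambda$. So both parts of Theorem \ref{thPoi} fail.
\end{example}

\begin{example}[Non-abelian groups]
Shannon entropy of a random walk started at the identity is concave in the number of steps on every countable group \cite{kv}. This is false for $1<\alpha<2$, even for symmetric walks. In the free product of $\Z_2$ and the free group on $x_1,\ldots,x_m$, let $\mu$ be uniform on the $4m$ elements $x_ih$ (type $+$) and $hx_i^{-1}$ (type $-$), where $h\in\Z_2$. Let $N_n$ be the number of words of $n$ steps that have the same product as a random such word. Then $\psi(\mu^{*n})=(4m)^{-n\theta}\,\E N_n^\theta$.

If the indices $i$ in the word are distinct, the normal form shows that $N_n=2^k$, where $k$ counts the steps of type $+$ immediately followed by a step of type $-$. An index is repeated with probability $O(1/m)$. For $n\le3$ we always have $N_n=O(m)$, because at most one pair of the letters $x_i^{\pm1}$ can cancel. As $\theta<1$, repeated indices do not affect the limit of $\E N_n^\theta$. With $w=2^\theta$ we obtain
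\[
\E N_1^\theta=1,\qquad \E N_2^\theta\to\frac{3+w}{4},\qquad \E N_3^\theta\to\frac{1+w}{2}.
\]
Since $(3+w)^2-8(1+w)=(w-1)^2>0$, we have $\psi(\mu^{*2})^2>\psi(\mu)\psi(\mu^{*3})$ for large $m$.
\end{example}

\appendix

\section{Appendix}

We recall two classical properties of power means. All variables here are non-negative and bounded. If $\tau\le0$ they take finitely many values, and we put $M_\tau(\eta)=0$ whenever $P\{\eta=0\}>0$. Clearly $M_\tau$ is monotone, and $M_\tau(c\eta)=cM_\tau(\eta)$ for $c\ge0$.

\begin{alemma}\label{means}
\begin{enumerate}[label=(\roman*)]
\item If $\tau\le1$, then $M_\tau\bigl(\sum_j\eta_j\bigr)\ge\sum_jM_\tau(\eta_j)$ for finite or countable sums.
\item Let $\tau\in\R$, let $U,V$ be independent, and put $F_1(u)=M_\tau(F(u,V))$. Then $M_\tau(F(U,V))=M_\tau(F_1(U))$. In particular, $M_\tau(\eta\zeta)=M_\tau(\eta)M_\tau(\zeta)$ for independent $\eta,\zeta$.
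\end{enumerate}
\end{alemma}

\begin{proof}
(i) By induction and monotonicity it is enough to consider two terms. Put $a_j=M_\tau(\eta_j)$. If $a_1a_2=0$, the claim follows from monotonicity. Otherwise let $\chi(t)=(t^\tau-1)/\tau$, or $\chi(t)=\log t$ if $\tau=0$. This function is concave, and $\E\chi(\eta_j/a_j)=0$. The variable $\eta=(\eta_1+\eta_2)/(a_1+a_2)$ is a convex combination of $\eta_1/a_1$ and $\eta_2/a_2$. Hence $\E\chi(\eta)\ge0$, that is, $M_\tau(\eta)\ge1$.

(ii) If $\tau\le0$ and $F(U,V)$ vanishes with positive probability, both sides are $0$. Otherwise apply Fubini's theorem to $F^\tau$, or to $\log F$ if $\tau=0$.
\end{proof}

\end{document}
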